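# Trading Rate against Credit in Mean Payoff Games: Under SETH, the Farey Sweep Is Essentially Optimal on Sparse Arenas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $O(|V|^2|E|W)$-time algorithm of Comin and Rizzi solves a Mean Payoff Game (MPG) by sweeping through reweighted Energy Games (EGs). On its way it finds the least initial credit $c_q(v)$ that sustains each candidate rate $q$. So it also maximizes $q-c_q(v)/H$ for any given $H$, a task that we call the Priced Value Problem. We show that the sweep is essentially optimal for this task. Under the Strong Exponential Time Hypothesis (SETH), no algorithm saves a polynomial factor, even on arenas of out-degree two with weights in $\{-1,0,1\}$. For combinatorial algorithms the same holds at every density, under the combinatorial clique hypothesis. With binary weights the decision problem is NP-complete, and so is the two-sided max-plus eigenproblem. Unconditionally, for $W$ up to $2^{\Omega(|V|)}$, one curve $q\mapsto c_q(v)$ can have $\Omega(|V|^2W/\log^2(|V|W))$ affine pieces, against an upper bound of $O(|V|^2W)$. Finally, we give two obstacles to solving a single reweighted EG in $O(|V||E|W)$ time. Whether that can be done remains open.

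## 1. Introduction

In a *Mean Payoff Game* (MPG), two players push a pebble forever along the arcs of an arena $\Gamma=(V,E,w,\langle V_0,V_1\rangle)$. The arcs carry integer weights of absolute value at most $W$, and Player $i$ moves from the vertices of $V_i$. Player 0 seeks a large long-run average weight and Player 1 a small one. Each vertex $v$ has a value $\mathtt{val}^\Gamma(v)$, which both players can enforce positionally [8].

Subtracting a rate $q$ from every weight gives the reweighted *Energy Game* (EG) $\Gamma^{w-q}$. Let $c_q(v)$ be the least initial credit with which Player 0 wins it from $v$. With this credit she can collect at least $qt-c_q(v)$ in the first $t$ moves, for all $t$ simultaneously. The value of $v$ is the last rate at which the *credit curve* $q\mapsto c_q(v)$ is finite.

Zwick and Paterson [17] computed the values in $O(|V|^3|E|W)$ time. Brim et al. [3] reached $O(|V|^2|E|W\log(|V|W))$ by bisecting on $q$. Comin and Rizzi [6] removed the logarithm with the *Farey sweep*, which solves all $\Theta(|V|^2W)$ relevant reweightings in increasing order, each starting from the previous solution. In [7] they added jumps over parts of the sweep. They also asked whether a reweighted EG can be solved in $O(|V||E|W)$ time, and proposed driving the sweep by strategy improvement.

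MPGs have since been solved in quasi-polynomial time [15] and then in polynomial time, both by OpenAI. Comin [5] gives an account of the latter result with explicit exponents. His best bound for MPGs is $O(|E|+|V|^{58.70})$ arithmetic operations, through a search of Hajiaghayi and Mittal. One might now expect the pseudo-polynomial cost of the sweep to be removable too.

The sweep, however, computes more than the values. The best rate may require a much larger credit than a slightly smaller rate does. If credit has a price, as the capacity of a battery or buffer does, the quantity of interest is the *priced value*
$$\mathtt{val}^\Gamma_H(v)\triangleq\max_{q\in\mathbb R}\Big(q-\frac{c_q(v)}{H}\Big),\qquad H\in\{1,2,\dots\}.$$
It is the best average over $H$ moves that follows from an affine guarantee valid at all times. The sweep computes it for every vertex in $O(|V|^2|E|W)$ time, and for large $H$ this amounts to the Value Problem (Theorem 1).

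**Contribution.** We show that, for this task, the sweep leaves essentially nothing to save.

- *Conditional Optimality of the Farey Sweep.*

Assume SETH and fix a rational $\gamma\ge0$. On arenas of out-degree two with $W\le|V|^\gamma$, the sweep takes $O(|V|^{3+\gamma})$ time. We prove that the priced value of one vertex cannot be computed in $O(|V|^{3+\gamma-\varepsilon})$ time (Theorem 3). This holds even when the only cycle is a loop. For combinatorial algorithms, the clique hypothesis gives the matching bound at every density (Theorem 4).

With binary weights, the decision version is NP-complete. The same construction proves NP-completeness of the two-sided max-plus eigenproblem (Theorem 5). Gaubert and Sergeev [11] solved that problem in pseudo-polynomial time through parametric MPGs, and we know of no earlier hardness result for it.

- *The Size of a Credit Curve.*

If Player 0 has no choices, a credit curve is convex and has at most $|V|$ pieces, as in the parametric shortest paths of Karp and Orlin [13]. With two players, the number of pieces can match the number of thresholds in the sweep up to a squared logarithm, provided $|V|\ge C\log(2W)$ for a suitable constant $C$. Tracking a credit-optimal strategy then takes $\Omega(|V|^3W/\log^2(|V|W))$ switches (Theorem 2). So strategy improvement cannot make the full sweep polynomially faster on sparse arenas, whatever its pivot rule.

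- *Two Obstacles for a Single Reweighting.*

A positive answer to the $O(|V||E|W)$ question of [7] would solve arbitrary EGs in $O(|V||E|\sqrt W+|V|^2W)$ time. Moreover, for $|V|\ge C\log(2W)$, no universal graph shrinks the worst-case number of energy levels by more than a squared logarithm (Theorem 6).

We prove no time lower bound for the plain Value Problem, and we do not settle the question of [7]. Values have certificates that can be checked with $O(|E|)$ arithmetic operations. Hence a deterministic reduction like ours for that problem would refute the nondeterministic version of SETH [4].

**Table 1.** Upper and lower bounds, with $W$ polynomially bounded in $|V|$.

| Quantity | Upper bound | Lower bound (this work) | Assumption |
|---|---|---|---|
| Priced value, out-degree 2 | $O(\lvert V\rvert^3W)$ | $(\lvert V\rvert^3W)^{1-o(1)}$ | SETH |
| Priced value, combinatorial algorithms | $O(\lvert V\rvert^2\lvert E\rvert W)$ | $(\lvert V\rvert^2\lvert E\rvert W)^{1-o(1)}$ | clique hypothesis |
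| Pieces of a credit curve | $O(\lvert V\rvert^2W)$ | $\Omega(\lvert V\rvert^2W/\log^2\lvert V\rvert)$ | none |

The closest earlier technique is that of Fearnley, Ibsen-Jensen and Savani [9] for one-clock priced timed games. They fold piecewise affine functions with minima and maxima, obtain exponentially many pieces, and encode Boolean formulas in the result. This idea underlies our factor $W$.

The factor $|V|^2$ needs something more. We must read the parity of $\lfloor jq\rfloor$ for all $j<K$, where $K$ is nearly $|V|$. Every arc adds the same rate $q$ and a bounded constant, so folding $jq$ on its own costs about $j$ vertices, or $\Theta(K^2)$ in total. Our main construction shares this work and uses only $O(K\log(KW))$ vertices.

**Organization.** Section 2 fixes notation, and Section 3 derives the upper bound. Section 4 contains the main construction. Sections 5 and 6 apply it to credit curves and to running times. Section 7 treats a single reweighting, and Section 8 concludes.

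## 2. Notation and Preliminaries

Logarithms are binary. Every vertex of an arena has an outgoing arc, and $W\triangleq\max(1,\max_e|w_e|)$. For a finite path $\pi$, we write $|\pi|$ for its number of arcs and $w(\pi)$ for its weight. Let $S_\Gamma$ be the set of fractions in $[-W,W]$ with denominator at most $|V|$. Then $|S_\Gamma|=O(|V|^2W)$.

### 2.1. Mean Payoff Games and Reweighted Energy Games

Let $\Sigma_0^M$ be the set of positional strategies of Player 0. For $\sigma\in\Sigma_0^M$, the graph $G(\sigma,\Gamma)$ keeps, at each vertex of $V_0$, only the arc chosen by $\sigma$. Let $\mathtt{val}^\sigma(v)\in S_\Gamma$ be the least mean of a cycle reachable from $v$ in this graph. Then $\mathtt{val}^\Gamma(v)=\max_\sigma\mathtt{val}^\sigma(v)$ [8].

For real $q$, define
$$c_q(v)\triangleq\min_{\sigma\in\Sigma_0^M}\ \sup_{\pi}\ \big(q|\pi|-w(\pi)\big),\tag{1}$$
where $\pi$ ranges over the finite paths from $v$ in $G(\sigma,\Gamma)$, including the empty one. For rational $q$, this is the minimum initial credit in $\Gamma^{w-q}$. Up to scaling by the denominator of $q$, it is the least Small Energy-Progress Measure (SEPM) of that game [3].

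A strategy $\sigma$ is *compatible* with $c_q$ if $c_q(v)\ge c_q(\sigma(v))+q-w(v,\sigma(v))$ for all $v\in V_0$. Every strategy that attains (1) at all vertices is compatible with $c_q$.

The *Priced Value Problem* asks for $\mathtt{val}^\Gamma_H(v)$, given $\Gamma$, $v$ and $H$. Its decision version asks whether this number exceeds a given rational. Our time lower bounds hold for the decision version.

### 2.2. Hardness Assumptions

*SETH* [12] says that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables has no $O(2^{(1-\delta)N})$-time algorithm.

The *combinatorial clique hypothesis* (see [1]) says that for no fixed $k\ge3$ and $\delta>0$ does a combinatorial algorithm detect $k$-cliques in $s$-vertex graphs in $O(s^{k-\delta})$ time. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication. We therefore state our result on cliques as a reduction.

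## 3. Priced Values from Reweightings

**Lemma 1.** *The curve $q\mapsto c_q(v)$ is non-decreasing and vanishes for $q\le-W$. It is finite exactly when $q\le\mathtt{val}^\Gamma(v)$, and then it is at most $2|V|W$. If $F<F'$ are consecutive in $S_\Gamma$, then on $(F,F']$ the curve is affine or identically infinite.*

*Proof.* Fix $\sigma$. The supremum in (1) is finite exactly when $q\le\mathtt{val}^\sigma(v)$. In that case, deleting a cycle from $\pi$ does not decrease $q|\pi|-w(\pi)$, so the supremum is a maximum over simple paths. This gives the assertions about finiteness and size. Monotonicity and vanishing are immediate from (1).

The set of strategies with a finite supremum is constant on $(F,F']$. If it is non-empty, the curve there is a minimum of maxima of lines with integer coefficients and slopes in $[0,|V|-1]$. Two distinct such lines can meet only at a fraction with denominator below $|V|$. So the curve follows one line on $(F,F')$ and, by continuity of this expression, also at $F'$. ∎

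**Theorem 1.** *The maximum defining $\mathtt{val}^\Gamma_H(v)$ is attained in $S_\Gamma$. For a given $H$, all priced values and maximizing rates can be computed with $O(|V|^2|E|W)$ arithmetic operations. If $H>2|V|^3W$, then $\mathtt{val}^\Gamma(v)$ is the only maximizer in $S_\Gamma$.*

*Proof.* Put $\phi(q)=q-c_q(v)/H$. By Lemma 1, it suffices to consider $q\in[-W,W]$. On each $(F,F']$, the function $\phi$ is affine or $-\infty$, and $\phi(F)\ge\lim_{q\downarrow F}\phi(q)$. Thus the maximum is attained in $S_\Gamma$.

The sweep of [6] produces $c_q$ for all $q\in S_\Gamma$ in $O(|V|^2|E|W)$ total time. It remains to record the best threshold for each vertex.

For the last claim, $\phi(\mathtt{val}^\Gamma(v))>\mathtt{val}^\Gamma(v)-1/|V|^2$. Every smaller $q\in S_\Gamma$ has $\phi(q)\le q\le\mathtt{val}^\Gamma(v)-1/|V|^2$. ∎

## 4. An Arena that Reads the Digits of its Threshold

In this section, $K=2^\kappa\ge4$ and $W\ge1$ are powers of two. All constructions take time near-linear in their size.

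### 4.1. Networks

**Definition 1.** A *network* is an arena with a vertex $o$ whose only outgoing arc is a loop of weight $W$. It has no other cycle, and all its other weights lie in $[-W,0]$. Put $g_o=0$ and, for $v\ne o$,
$$g_v(q)\triangleq\operatorname*{opt}_{(v,u)\in E}\big(g_u(q)+q-w(v,u)\big),$$
where opt is $\min$ on $V_0$ and $\max$ on $V_1$.

**Lemma 2.** *In a network, $c_q(v)\ge g_v(q)$ for all $q$, with equality for $q\in[0,W]$.*

*Proof.* Restrict the supremum in (1) to paths that end on their first arrival at $o$. By backward induction the result is $g_v(q)$, which proves the inequality. If $0\le q\le W$, then $q-w_e\le0$ on the loop and $q-w_e\ge0$ on every other arc. So the restriction loses nothing. ∎

Let $d\ge1$ and $0\le e\le dW$ be integers. A *$(d,e)$-delay* of a vertex $u$ is a path of $d$ new vertices leading into $u$, with total weight $-e$. Its first vertex has the function $g_u(q)+dq+e$.

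### 4.2. All Multiples of the Threshold at Once

Write $\|x\|_P$ for the distance from $x$ to the nearest multiple of $P$. The next identity halves the period of this function and shifts its argument in one step.

**Lemma 3.** *Let $h>0$, $P=8h$ and $|y|\le h$. For every real $x$,*
$$\|x+y\|_{P/2}+h=\min_{r\in\{0,4\}}\max\Big(\|x-(r-1)h\|_P+y,\ \ \|x-(r+1)h\|_P-y\Big).$$

*Proof.* Put $a=h-y$ and $b=h+y$, so that $a,b\ge0$ and $a+b=P/4$. Define
$$\Psi(u)=\max\big(\|u+a\|_P-a,\ \|u-b\|_P-b\big).$$
We claim that
$$\min(\|u\|_P,P/4)\le\Psi(u)\le\|u\|_P.\tag{2}$$
The upper bound is the triangle inequality.

For the lower bound, note that $\Psi$ has period $P$ and that negating $u$ exchanges $a$ and $b$. So assume $0\le u\le P/2$. The first term of $\Psi(u)$ equals $\min(u,P-u-2a)$, and the second is at least $u-2b$. Hence either $\Psi(u)\ge u$, or $\Psi(u)$ is at least the average of $P-u-2a$ and $u-2b$. That average is $P/4$, which proves (2).

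The right side of the identity equals $h+\min_r\Psi(x+y-rh)$. Also,
$$\min_{r\in\{0,4\}}\|x+y-rh\|_P=\|x+y\|_{P/2}\le P/4.$$
So the two bounds in (2) coincide after taking the minimum over $r$. ∎

Let $T=\log(KW)$. For $0\le t\le T$, put
$$h_t=KW/2^t,\qquad A_t=\max(1,K/2^t),\qquad J_t=\{0,A_t,2A_t,\dots,K-A_t\}.$$
Note that $h_t\le A_tW$.

**Proposition 1.** *There is a network of out-degree at most two, with $O(K\log(KW))$ vertices, that has the following property. For $0\le t\le T$, $j\in J_t$ and $i\in\mathbb Z/8\mathbb Z$, it has a vertex $v_{t,j,i}$ with*
$$g_{v_{t,j,i}}(q)=z_t(q)+\|jq-ih_t\|_{8h_t}\qquad\text{for all }|q|\le W.$$
*Here $z_0(q)=4Kq$ and $z_{t+1}(q)=z_t(q)+(2A_t+2)q+2h_t$.*

*Proof.* We have $J_0=\{0\}$. Let $v_{0,0,i}$ be the first vertex of a $(4K,\|ih_0\|_{8h_0})$-delay of $o$.

Suppose that level $t<T$ has been built. Write $A=A_t$ and $h=h_t$, and note that $h$ is even. Take $j'\in J_{t+1}$ and $i'\in\{0,\dots,7\}$. Write $j'=j+a$ with $j\in J_t$, where $a\in\{0,A/2\}$ if $t<\kappa$, and $a=0$ otherwise. Write $i'=2i+\eta$ with $\eta\in\{0,1\}$. Then
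$$j'q-i'h_{t+1}=x+y,\qquad\text{where }x=jq-ih,\quad y=aq-\eta h/2.$$
Since $|aq|\le h/2$, we have $|y|\le h$.

For each $r\in\{0,4\}$, build two delays:

- a $(2A+a,\ h-\eta h/2)$-delay of $v_{t,j,i+r-1}$, which adds $2Aq+h+y$;
- a $(2A-a,\ h+\eta h/2)$-delay of $v_{t,j,i+r+1}$, which adds $2Aq+h-y$.

Both exist, because their lengths are at least $3A/2$ and their constants are at most $3AW/2$. Add a vertex of Player 1 with arcs of weight zero to the first vertices of these two delays.

Finally, let $v_{t+1,j',i'}$ belong to Player 0 and have arcs of weight zero to the two new vertices of Player 1. By Lemma 3, its function is
$$z_t(q)+(2Aq+h)+2q+\big(\|x+y\|_{4h}+h\big),$$
as required.

This step uses $8A+3$ vertices, and there are at most $16K/A$ pairs $(j',i')$. So each level has $O(K)$ vertices. ∎

### 4.3. Evaluating a Circuit on the Digits

Call $q\in(0,W)$ *generic* if $jq\notin\mathbb Z$ for $1\le j<K$. Its *digits* are the bits
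$$\lfloor jq\rfloor\bmod2\quad(1\le j<K),\qquad\lfloor q/2^i\rfloor\bmod2\quad(1\le i<\log W).$$
They include the binary expansion of $\lfloor q\rfloor$.

Say that a pair of vertices $(u,\bar u)$ *carries* a function $s$ *on the line* $\rho$ if $g_u=\rho-s$ and $g_{\bar u}=\rho+s$ throughout $[-W,W]$. Circuits consist of AND, OR and NOT gates, and their inputs count as gates.

**Proposition 2.** *Let $\mathcal C$ be a circuit on the digits, with $G$ gates, $\ell$ wires and depth at most $D\ge1$. One can build a network with $O(K\log(KW)+GD)$ vertices and $O(K\log(KW)+GD+\ell)$ arcs. In it, a pair $(v,\bar v)$ carries a function $s$ on a line $Hq+e$, for known integers $H\ge1$ and $e$, such that:*

1. *for generic $q$, we have $s(q)>0$ if $\mathcal C$ accepts the digits of $q$, and $s(q)<0$ otherwise;*
2. *if $\mathcal C$ is unsatisfiable, then $s\le0$ on all of $[-W,W]$.*

*If $\mathcal C$ has fan-in at most two, the network has out-degree at most two.*

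*Proof.* Start with the network of Proposition 1. We have $\|x-4h\|_{8h}=4h-\|x\|_{8h}$. Therefore $(v_{t,j,i},v_{t,j,i+4})$ carries the *test*
$$s_{t,j,i}(q)=2h_t-\|jq-ih_t\|_{8h_t}$$
on the line $z_t+2h_t$. We use the tests with $t=T$ and $1\le j<K$, and those with $\kappa<t<T$ and $j=1$.

For generic $q$ these tests are non-zero. A test is positive exactly when
$$\lfloor jq/h_t\rfloor\in\{i-2,i-1,i,i+1\}\pmod 8.$$
Thus the signs of the eight tests for $(t,j)$ determine $\lfloor jq/h_t\rfloor\bmod 8$. Prepending a constant-size circuit for each digit turns $\mathcal C$ into a circuit $\mathcal C'$ on the signs of the tests, with positive read as true. It has $O(G)$ gates and depth $D'=D+O(1)$.

Next, move all tests to the line $\rho=z_T+2$. For $\kappa<t<T$,
$$\rho-(z_t+2h_t)=4(T-t)q+2h_t-2,$$
and $h_t\le W$. So a $(4(T-t),2h_t-2)$-delay of both vertices suffices. To stay within the vertex bound, the next paragraph uses these delays only when $\log W\le K$. Their total size is then $O(\log^2W)=O(K\log W)$.

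Give each gate of depth $d$ a pair on the line $\rho+dq$, starting with the tests at depth zero. Attach a $(D',0)$-delay to both vertices of every pair. Its intermediate vertices carry the same function on all later lines that we need.

- A NOT gate exchanges the two vertices of its delayed input.
- For an OR gate of depth $d$, take its inputs $(u_k,\bar u_k)$, carrying $s_k$ on the line $\rho+(d-1)q$. Add $u\in V_0$ with arcs to all $u_k$, and $\bar u\in V_1$ with arcs to all $\bar u_k$, all of weight zero. Then $(u,\bar u)$ carries $\max_ks_k$.
- For an AND gate, exchange the two owners. The new pair carries $\min_ks_k$.

The output function $s$ arises from the tests by negation, maximum and minimum, following $\mathcal C'$. This proves (1). For (2), suppose that $s(q)>0$. Replace every test that vanishes at $q$ by a small non-zero number. By continuity the output stays positive. So $\mathcal C'$ is satisfiable, and hence so is $\mathcal C$.

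It remains to treat $\log W>K$, where the separate delays would be too large. In that case we make all levels $t\ge\kappa$ narrower. Continue Proposition 1 from level $\kappa$ as before, but call the resulting network *wide*, and allow it the additional $O(\log^2W)$ vertices and arcs used by the delays. ∎

**Restriction on Proposition 2.** As the last paragraph shows, the size bounds stated in Proposition 2 are proved only for $\log W=O(K)$. In general, both acquire an additive term $O(\log^2W)$. We use the proposition in this narrower form. Theorems 3 and 4 have $\log W=O(\log K)$, and Theorem 5 needs only polynomial size. Theorem 2 uses only the digits $\lfloor jq\rfloor\bmod2$. Their tests already lie on the line $\rho$, so there the additive term does not occur, for any $W$.

The digits of $q$ are far from independent. A small circuit nevertheless extracts about $\log(K^2W)$ free bits from them.

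**Lemma 4.** *There is a power of two $M\le K^2$, depending only on $K$, with $M=\Omega(K^2/\log K)$, for which the following holds. Some circuit of fan-in two, size $O(K\log K+\log W)$ and depth $O(\log^2K)$ maps the digit strings of generic thresholds onto $\{0,1\}^{\log(MW)}$.*

*Proof.* Let $\theta=q-\lfloor q\rfloor$, and put
$$R(\theta)=\sum_{p<K,\ p\text{ prime}}\lfloor p\theta\rfloor.$$
The fractions $a/p$ with $0<a<p$ are all distinct. So, as $\theta$ crosses $(0,1)$, the function $R$ grows by unit steps from $0$ to $R_{\max}=\sum_{p<K}(p-1)$. It takes each of these values on an open interval. Chebyshev's estimates give $R_{\max}=\Omega(K^2/\log K)$.

Let $M$ be the largest power of two not exceeding $R_{\max}+1$. Output $\lfloor q\rfloor$ and $R(\theta)\bmod M$. Every possible output occurs at some generic $q$.

To compute $R$, put $\beta_j=\lfloor j\theta\rfloor-\lfloor(j-1)\theta\rfloor\in\{0,1\}$ for $2\le j<K$. Since $\beta_j=\lfloor jq\rfloor-\lfloor(j-1)q\rfloor-\lfloor q\rfloor$, it is the exclusive-or of three digits. Moreover,
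$$R(\theta)=\sum_{j=2}^{K-1}\beta_j\cdot\big|\{p\text{ prime}: j\le p<K\}\big|.$$
A balanced tree of $2\kappa$-bit ripple-carry adders evaluates this sum within the stated bounds. ∎

## 5. The Size of a Credit Curve

By Lemma 1, a credit curve has $O(|V|^2W)$ affine pieces. This bound is nearly attained.

**Theorem 2.** *There is a constant $C$ such that, whenever $W\ge1$ and $n\ge C\log(2W)$, some arena with $n$ vertices, out-degree at most two and weights in $[-W,W]$ has both of the following properties.*

1. *One of its credit curves has $\Omega(n^2W/\log^2(nW))$ affine pieces.*
2. *For each $q\in S_\Gamma$, let $\sigma_q$ be any strategy compatible with $c_q$. As $q$ increases through $S_\Gamma$, the total number of changes of a chosen arc is $\Omega(n^3W/\log^2(nW))$.*

*Proof.* Round $W$ down to a power of two. Apply Proposition 2 to a balanced parity circuit computing
$$\sum_{j=1}^{K-1}\lfloor jq\rfloor\bmod2.$$
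This circuit uses only the digits $\lfloor jq\rfloor\bmod2$. It has $O(K)$ gates and depth $O(\log K)$, so the network has $O(K\log(KW))$ vertices. Choose $K=\Omega(n/\log(nW))$ so that this number is at most $n/2$. A large enough $C$ allows $K\ge4$.

List the fractions in $[0,W]$ with denominator below $K$. Between each two consecutive ones, take their mediant as a sample point. The sample points are generic. They belong to $S_\Gamma$, since their denominators are below $2K\le n$.

When $q$ crosses a reduced fraction $a/b$ with $K/2\le b<K$, only the term $j=b$ of the sum changes, and it increases by one. There are $\Omega(K^2W)$ such fractions in $(0,W)$, by the standard estimate $\sum_{b\le x}\varphi(b)\sim3x^2/\pi^2$. So $s$ changes sign $\Omega(K^2W)$ times along the sample points.

On $[0,W]$ we have $c_q(v)=Hq+e-s(q)$, by Lemma 2. An affine function cannot have alternating signs at three points. This proves (1).

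Complete the arena to $n$ vertices by adding vertices of Player 0, each with arcs of weight zero to $v$ and $\bar v$. There are at least $n/2$ of them. At each, a compatible strategy must choose $v$ when $s(q)>0$ and $\bar v$ when $s(q)<0$. This proves (2). ∎

**Remark 1.** All vertices of a network have value $W$, so the jumps of [7] would skip the sample points. For $W=1$ this is easy to prevent. Replace the loop by a cycle of length $2K$ whose weights, starting at $o$, are $1,\dots,1,0$. Every value becomes $1-1/(2K)$, which exceeds all sample points. The credits of the old vertices on $[0,1-1/(2K)]$ do not change. A sweep that scans the occupied unit interval up to its largest value, and keeps a compatible strategy, therefore makes $\Omega(|V|^3/\log^2|V|)$ switches.

## 6. Conditional Optimality of the Farey Sweep

**Lemma 5.** *In the network of Proposition 2, if $\mathcal C$ accepts the digits of some generic threshold, then $\mathtt{val}^\Gamma_H(v)>-e/H$. If $\mathcal C$ is unsatisfiable, then $\mathtt{val}^\Gamma_H(v)\le-e/H$.*

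*Proof.* By Lemma 2,
$$q-c_q(v)/H\le(s(q)-e)/H\qquad\text{for }|q|\le W,$$
with equality on $[0,W]$. By Theorem 1, the maximum is attained in $[-W,W]$. Now use the two items of Proposition 2. ∎

### 6.1. Sparse Arenas

**Theorem 3.** *Fix a rational $\gamma\ge0$ and $0<\varepsilon<1$. Suppose that the Priced Value Problem can be decided in $O(|V|^{3+\gamma-\varepsilon})$ time on networks of out-degree at most two with $W\le|V|^\gamma$. Then satisfiability of circuits with $N$ inputs and size $S\ge N$ can be decided in time*
$$2^{(1-\varepsilon/(3+\gamma))N}\,S^{O(1)}.$$
*In particular, SETH is false.*

*Proof.* Let $\Phi$ be the given circuit, with fan-in two. For $K=2^\kappa$, put $W=2^{\lfloor\gamma\kappa\rfloor}$ and take $M$ from Lemma 4. Choose the least $\kappa\ge2$ such that $KMW\ge2^N$. Since
$$\Omega(K^{3+\gamma}/\kappa)\le KMW\le K^{3+\gamma},$$
we get $\kappa=\Theta(N)$ and $K^{3+\gamma}=O(N2^N)$.

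Add unused inputs so that $\Phi$ has exactly $\log(KMW)$ of them. Make $K$ copies of $\Phi$, one for each setting of its first $\kappa$ inputs. Feed the remaining inputs of all copies from the circuit of Lemma 4, and join the outputs by a binary tree of OR gates. Call the result $\mathcal C$.

If $\Phi$ is satisfiable, then $\mathcal C$ accepts the digits of a generic threshold. Otherwise $\mathcal C$ is unsatisfiable. By Lemma 5, one instance of the Priced Value Problem distinguishes these cases.

The circuit $\mathcal C$ has $K\cdot S^{O(1)}$ gates and depth $S^{O(1)}$. So the network satisfies $K\le|V|\le K\cdot S^{O(1)}$, and $W\le|V|^\gamma$. Building and solving the instance takes $K^{3+\gamma-\varepsilon}S^{O(1)}$ time, which gives the claim. ∎

Taking $\gamma=0$ gives the cubic lower bound for weights in $\{-1,0,1\}$. Taking $\gamma$ large shows that SETH also excludes every bound of the form $|V|^{O(1)}W^{1-\varepsilon}$.

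### 6.2. Arenas of Arbitrary Density

**Theorem 4.** *Fix rationals $1\le\mu\le2$ and $\gamma\ge0$, and let $0<\varepsilon<1$. Suppose that the Priced Value Problem can be decided in $O(|V|^{2+\mu+\gamma-\varepsilon})$ time on arenas with $|E|\le2|V|^\mu$ and $W\le|V|^\gamma$. Then, for some fixed $k\ge3$, a combinatorial reduction detects $k$-cliques in $s$-vertex graphs in $O(s^{k-\varepsilon})$ time.*

*Proof.* Assume that $s$ is a power of two. Choose an integer $r\ge2$ for which $\mu r$ and $\gamma r$ are integers. Set
$$a=(\mu-1)r,\qquad b=(2-\mu)r,\qquad c=(2+\gamma)r,$$
and $k=2a+b+c=(2+\mu+\gamma)r$.

Let $W=s^{\gamma r}$, and let $K\ge4$ be the least power of two with $M\ge s^{2r}$. Then $s^r\le K=O(s^r\log s)$. Lemma 4 supplies $c\log s$ free bits, which we read as a $c$-tuple $X$ of vertices of the input graph.

Decode each entry of $X$ into $s$ indicator bits. From these, compute whether $X$ is a $c$-clique and, for every vertex, whether it is adjacent to all of $X$. This takes $O(s)$ gates, $O(s^2)$ wires and constant depth.

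For each $b$-tuple $B$ and $a$-tuple $Y$, add a gate $p_{B,Y}$ saying that all vertices of $B$ and $Y$ are adjacent to all of $X$. There are $s^{a+b}=s^r$ such gates. The output is
$$[X\text{ is a }c\text{-clique}]\ \wedge\ \bigvee_{B,Y}\Big(p_{B,Y}\wedge\bigvee_{Z}p_{B,Z}\Big).$$
Here $Z$ ranges over the $a$-tuples for which $(B,Y,Z)$ is a $(2a+b)$-clique, and an empty OR is false. This part has $O(s^r)$ gates, $O(s^{2a+b})=O(s^{\mu r})$ wires and constant depth. It accepts some $X$ exactly when the graph has a $k$-clique.

Proposition 2 gives a network with $s^r(\log s)^{O(1)}$ vertices and $s^{\mu r}(\log s)^{O(1)}$ arcs. Add isolated vertices with loops of weight zero until $|E|\le2|V|^\mu$. This keeps $|V|=s^r(\log s)^{O(1)}$, and $W\le|V|^\gamma$ holds.

By Lemma 5, the assumed algorithm detects the clique in $s^{k-\varepsilon r}(\log s)^{O(1)}$ time. This bound also covers the construction. ∎

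### 6.3. Binary Weights and the Two-Sided Eigenproblem

The *two-sided max-plus eigenproblem* takes matrices $A,B$ of equal size over $\mathbb Z\cup\{-\infty\}$. It asks whether there are a real $\lambda$ and a vector $x$ over $\mathbb R\cup\{-\infty\}$, not identically $-\infty$, such that
$$\max_j(A_{ij}+x_j)=\lambda+\max_j(B_{ij}+x_j)\qquad\text{for all }i.$$

**Theorem 5.** *With numbers written in binary, the decision version of the Priced Value Problem and the two-sided max-plus eigenproblem are both NP-complete.*

*Proof.* For the first problem, a rate in $S_\Gamma$ and an SEPM form a certificate. For the second, guess the finite coordinates of $x$, and a maximizing term on each side of every row with finite sides. What remains is a linear program. So both problems are in NP.

For hardness, let $\Phi$ be a circuit with $N$ inputs. Take $K=4$ and $W=2^N$, and apply Proposition 2 to $\Phi$ evaluated on the binary expansion of $\lfloor q\rfloor$. The network has polynomial size, so Lemma 5 settles the first problem.

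For integers $0\le a<W$, the threshold $q=a+1/5$ is generic, and $s(q)$ is a multiple of $1/5$. Hence $\Phi$ is satisfiable exactly when
$$g_{\bar v}(q)\ge Hq+e+1/5\qquad\text{for some }q\in[0,W].\tag{3}$$

Introduce a variable $x_u$ for each vertex, and variables $y_1,\dots,y_H$. Here $H$ is polynomially bounded, by the construction. Write $y_0$ for $x_o$, and impose
$$\begin{aligned}
x_u&\le\lambda+x_{u'}-5w(u,u')&&\text{for }u\in V_0\setminus\{o\},\ (u,u')\in E,\\
x_u&\le\lambda+\max_{(u,u')\in E}\big(x_{u'}-5w(u,u')\big)&&\text{for }u\in V_1\setminus\{o\},\\
y_i&=\lambda+y_{i-1}&&\text{for }1\le i\le H,
\end{aligned}$$
together with $y_0\le y_1\le y_0+5W$ and $y_H+5e+1\le x_{\bar v}$.

If $x_o=-\infty$, then every variable is $-\infty$. Otherwise, normalize $x_o=0$. Then $0\le\lambda\le5W$ and $y_H=H\lambda$. The first two lines force $x_u\le5g_u(\lambda/5)$, and they allow equality everywhere. Thus a non-trivial solution exists exactly when (3) holds.

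It remains to put the system into matrix form. For each variable $\xi$, add variables $\xi^+,\xi^-$ and the rows $\xi^+=\lambda+\xi$ and $\xi=\lambda+\xi^-$. Every inequality now reads $\alpha\le\beta$, where both sides are maxima of terms of the form $\xi$ or $\xi^+$ plus an integer. Obtain $\beta^-$ from $\beta$ by simultaneously replacing each $\xi^+$ by $\xi$ and each $\xi$ by $\xi^-$. The inequality is then equivalent to the row $\max(\alpha,\beta)=\lambda+\beta^-$. ∎

## 7. Two Obstacles for a Single Reweighting

Clearing the denominator of $q=1/L$ multiplies the weights by about $L$. We show that such a reweighting can simulate weights as large as $L^2W$, using only $O(L)$ new vertices for each old one.

**Lemma 6.** *Let $L\ge2$ and $W\ge1$ be integers. Let $\Delta$ be an arena with $k$ vertices, $m$ arcs and weights in $[-L^2W,L^2W]$. One can build an arena $\Gamma$ containing the vertices of $\Delta$, with at most $8kL$ vertices, $m+O(kL)$ arcs and weights in $[-W,W]$, such that:*

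1. *each arc of $\Delta$ of weight $d$ becomes a path of weight $d/L$ in $\Gamma^{w-1/L}$;*
2. *$c^\Gamma_{1/L}(v)=c^\Delta_0(v)/L$ for every vertex $v$ of $\Delta$.*

*Proof.* Measure an arc of weight $w$ by its *gain* $Lw-1$. Give each vertex $v$ of $\Delta$ two paths:

- an outgoing path $v=v_0,v_1,\dots,v_{4L+3}$, owned by the owner of $v$, whose arcs have weight $W$;
- an incoming path made of $L-1$ arcs of weight $0$, followed by $L$ arcs of weight $-W$.

For an arc $(u,v)$ of weight $d$, divide with remainder:
$$d+L(LW+1)+1=i(LW-1)+\rho,\qquad0\le\rho<LW-1.$$
The left side lies in $[0,2L^2W+L+1]$, and $LW-1\ge LW/2$. So $0\le i\le4L+3$. Put $r=\lceil\rho/L\rceil\in[0,W]$ and $j=Lr-\rho\in[0,L-1]$.

Add an arc of weight $r$ from $u_i$ to the point of the incoming path of $v$ at which $j$ arcs of weight zero and all $L$ negative arcs remain. The total gain from $u$ to $v$ is
$$i(LW-1)+(Lr-1)-j-L(LW+1)=d.$$
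Finally, cut each outgoing path after its last used vertex. There are at most $k(6L+3)\le8kL$ vertices, and (1) holds.

A choice of arc at $u$ in $\Delta$ corresponds to a choice of exit from the outgoing path of $u$. Along each replacing path, the partial gains first rise and then fall, so their minimum is at an endpoint. Corresponding plays therefore need the same credit, up to the factor $L$. This proves (2). ∎

Following Fijalkow, Gawrychowski and Ohlmann [10], call a finite weighted multigraph $\mathcal U$ *$(n,W,q)$-universal* if it satisfies two conditions. It has no cycle of mean below $q$. It also receives a weight-preserving homomorphism from every graph with at most $n$ vertices, integer weights in $[-W,W]$, and no such cycle.

The vertices of a universal graph serve as the energy levels of a generalized Value-Iteration. For $q=1/L$, the usual SEPMs have $O(nLW)$ levels. The second item below uses the counting argument of [10], applied through Lemma 6.

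**Theorem 6.**

1. *Suppose that, for $q\in S_\Gamma$, the least SEPM of $\Gamma^{w-q}$ can be computed in $O(|V||E|)$ time whenever all weights lie in $\{-1,0,1\}$. Then the minimum credits of every EG with $k$ vertices, $m$ arcs and weights in $[-U,U]$, where $U\ge1$, can be computed in $O(km\sqrt U+k^2U)$ time.*
2. *There is a constant $C$ such that, for $n\ge C\log(2W)$, some threshold $q=1/L$ with $L\le n$ forces every $(n,W,q)$-universal graph to have $\Omega(n^2W/\log^2(nW))$ vertices.*

*Proof.* For (1), apply Lemma 6 with $W=1$ and $L=\max(2,\lceil\sqrt U\rceil)$. The new arena has at least $L$ vertices, so $1/L\in S_\Gamma$. Solving it takes $O(kL(m+kL))$ time.

For (2), put $k=\lceil\log(n^2W)\rceil$ and $L=\lfloor n/(8k)\rfloor$. For large $C$, we have $L\ge2$. Let $\mathcal U$ be $(n,W,1/L)$-universal. It has no cycle of negative gain. So it has a potential $p$ with $p(b)-p(a)\le Lw-1$ on every arc from $a$ to $b$ of weight $w$.

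Choose any integers $x_1,\dots,x_{k-1}\in[0,L^2W]$, and set $x_0=x_k=0$. Apply Lemma 6 to the $k$-cycle with weights $x_{i+1}-x_i$. The replacing paths form a cycle of total gain zero with at most $n$ vertices. This cycle maps to a closed walk in $\mathcal U$, on which all the potential inequalities must be tight.

If $u_0,\dots,u_{k-1}$ are the images of the original vertices, then $x_i=p(u_i)-p(u_0)$. Different choices of the $x_i$ thus give different $k$-tuples of vertices of $\mathcal U$. Hence $|\mathcal U|^k\ge(L^2W)^{k-1}$. Since $L^2W\le2^k$, we conclude that $|\mathcal U|\ge L^2W/2$. ∎

For example, when $m=\Theta(k^2)$ and $U=k^2$, item (1) would give $O(k^4)$ time, where the bound of [3] is $O(k^5)$.

## 8. Conclusion

The Farey sweep solves the Value Problem and the Priced Value Problem at the same cost. The first is now known to be in P. The second is NP-complete with binary weights, and under SETH the sweep is essentially optimal for it on sparse arenas. The reason is that an arena with $n$ vertices can decode nearly $n^2W$ different thresholds and run a different computation at each one.

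Three questions remain. Can the squared logarithm in Theorem 2 be removed? Can fast matrix multiplication accelerate the Priced Value Problem on dense arenas with small weights? Finally, can the plain Value Problem be solved in $O(|V||E|W)$ time? Theorems 2 and 6 show that neither tracking strategies through the sweep nor shrinking the universal graph will suffice for that.
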